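# Restricted Isometry for Non-Common Band SAR Interferometry under Correlated Speckle

Claude

*Autonomous unpublished manuscript*

**Abstract.** Non-common band SAR interferometry recovers a sparse high-resolution interferogram from a low-resolution image, with the speckle phase of a second image acting as a random modulation. Its restricted isometry guarantee assumes independent phases, which oversampled images do not have. We prove a restricted isometry theorem for the phases of an arbitrary circular Gaussian field and for every orthonormal sparsity basis. The correlation matrix may be singular, and it enters the sampling condition only through its spectral norm. The condition is also much weaker than the original one. For $K$ pixels and sparsity $k$, at fixed resolution ratio and accuracy, the factor $k\log(eK/k)$ of Yang, Chen, Chen, Xi and Liu becomes $\log K\log\log K$. This order is optimal in general. As a consequence, $\ell_1$ minimization is stable under correlated speckle without knowledge of the correlations.

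## I. Introduction

Synthetic aperture radar (SAR) interferometry compares the phases of two images of one scene. When their resolutions differ, standard processing keeps only the shared spectral band. Yang, Chen, Chen, Xi and Liu [1] proposed to use the rest of the spectrum through compressive sensing. Their non-common band method, NCB-InSAR, models the low-resolution image as

$$y=Ax+e,\qquad A=Q\,\mathrm{diag}(\theta)\,W. \tag{1}$$

Here $Q$ is a lowpass filter that keeps a fraction $\alpha\beta$ of the $K$ frequencies, $\theta$ is the phase vector of the high-resolution image, and $x$ contains the coefficients of the interferogram in an orthonormal basis $W$.

Recovery rests on the restricted isometry property (RIP). Put

$$\mu=\|W\|_{k,\infty}=\sup\{\|Wx\|_\infty:\ \|x\|_2=1,\ x\text{ is }k\text{-sparse}\}.$$

Theorem 1 of [1] states that, for independent uniform phases, the $k$-th restricted isometry constant of $A$ is below $\delta$ with probability exceeding $1-\eta$ if

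$$\alpha\beta\ge 576\,\delta^{-2}\mu^2\Big(k\log\frac{eK}{k}+k\log\frac{36}{\delta}+\log\frac4\eta\Big). \tag{2}$$

This result has two limitations. The first is that (2) is quadratic in $k$ for the discrete cosine transform (DCT), and [1] leaves its improvement open. For independent phases, the chaos bound of Krahmer, Mendelson and Rauhut [2], in the form given by Zhang, Gan, Sun and Ling [3], already gives a condition of order $\delta^{-2}k\max|W_{il}|^2\log^2k\log^2K$. Fewer logarithms suffice for related matrices with randomly selected rows [4]–[6], but the band in (1) is fixed.

The second limitation is independence. SAR images are sampled more finely than their bandwidth requires; the RADARSAT-2 data in [1] have oversampling factors $1.1$ and $1.3$. Ideal bandlimited speckle then has slowly decaying correlations and a singular covariance matrix. Earlier RIP results with dependent modulation assume a finite dependence range [7] or a sequential structure with conditionally centered entries [8]. The Hanson–Wright inequality of [9] assumes convex concentration, and the bounds of [10] for discontinuous functions of a Gaussian vector require a nonsingular covariance. These results do not supply a RIP for oversampled speckle.

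We remove both limitations in one theorem. Our contributions are the following.

1. We prove a RIP bound for the phases of any circular Gaussian field and any orthonormal basis. Stationarity, decay of correlations and invertibility are not assumed.
2. For independent phases, the bound implies (2) up to the absolute constant and improves the logarithmic factors of [2], [3]. For the DCT at fixed resolution ratio, it allows sparsity of order $K/(\log K\log\log K)$, also under correlated speckle.
3. We deduce robust recovery, and we give examples with arbitrarily strong correlation in which the bound is attained up to an absolute constant.

Section II describes the model, Section III contains the RIP analysis, and Section IV concludes. The longer proofs are in Appendices A–D.

### Notation

The letters $C,c$ denote positive absolute constants, and $X\lesssim Y$ means $X\le CY$. The spectral and Frobenius norms are $\|M\|$ and $\|M\|_F$, and $\|X\|_{L^p}$ is a moment norm. The symbol $\circ$ is the entrywise product. Moduli and inequalities of vectors are entrywise, and $1_Su$ is the restriction of $u$ to $S$.

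## II. Background

### A. Lowpass Measurements

The image has $K=NL$ pixels, and $\rho=\alpha\beta$ is the total resolution ratio. Let $P$ be the orthogonal projection onto a rectangle of $\alpha N\times\beta L$ consecutive discrete Fourier frequencies. The filter of [1] satisfies $Q^*Q=P/\rho$. Thus

$$\|Ax\|_2=\|HWx\|_2,\qquad Hu:=\rho^{-1/2}P(\theta\circ u).$$

We use two properties of $P$:

$$P_{ll}=\sum_i|P_{il}|^2=\rho,\qquad \|Pu\|_4\lesssim\|u\|_4. \tag{3}$$

The second is M. Riesz's theorem on interval multipliers, transferred to finite cyclic groups (see [13]) and applied in each of the two variables.

The matrix $W$ is unitary. Since $\mu$ is the largest Euclidean norm of $k$ entries from one row, $k/K\le\mu^2\le1$. The two-dimensional DCT has $\mu^2\le4k/K$.

### B. Correlated Speckle

We model fully developed speckle by a centered circular complex Gaussian vector $z$, and set $\theta_i=z_i/|z_i|$. Rescaling a pixel does not change its phase, so we take $\Sigma=\mathbb Ezz^*$ to have unit diagonal. Define

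$$\kappa=\|\Sigma\|\ge1,\qquad \gamma=\max_{i\ne l}|\Sigma_{il}|.$$

Removing the deterministic flat-Earth phase changes neither number. The case $\Sigma=I$ is the model of [1].

If the speckle spectrum is flat on a fraction $1/\kappa$ of the frequencies and zero elsewhere, then $\Sigma$ is $\kappa$ times a projection. In this idealization, the oversampling factors above give $\kappa=1.43$. They also give $\gamma^2\le0.43$, because $\sum_l|\Sigma_{il}|^2=(\Sigma^2)_{ii}\le\kappa$.

Under correlation, the mean energy $\mathbb E\|Ax\|_2^2$ need not equal $\|x\|_2^2$. The two remain comparable even when $\Sigma$ is singular.

**Proposition 1.** Let $R=\mathbb E\theta\theta^*$ and $\lambda=(1-\gamma)/(21\log(2\kappa))$. Then $\lambda I\preceq R\preceq\kappa I$, and

$$\lambda\|u\|_2^2\le\mathbb E\|Hu\|_2^2\le\kappa\|u\|_2^2\qquad(u\in\mathbb C^K). \tag{4}$$

If $\Sigma=I$, then $\mathbb E\|Hu\|_2^2=\|u\|_2^2$.

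*Proof:* The classical formula for the correlation of Gaussian phases [14] reads

$$R=\sum_{n\ge0}c_n\Sigma^{(n)},\qquad \Sigma^{(n)}_{il}=\Sigma_{il}|\Sigma_{il}|^{2n},\qquad c_n=\frac{\pi\binom{2n}{n}^2}{4(n+1)16^n},$$

where $\sum c_n=1$. The Schur product theorem gives $0\preceq\Sigma^{(n)}\preceq\kappa I$, so $R\preceq\kappa I$.

For the lower bound assume $\gamma<1$, and let $n_0=\lceil\log(2\kappa)/(1-\gamma)\rceil$. For $n\ge n_0$, the off-diagonal moduli in each row of $\Sigma^{(n)}$ sum to at most $\kappa\gamma^{2n-1}\le1/2$. Hence $\Sigma^{(n)}\succeq I/2$. Since $c_n\ge\pi/(16n(n+1))$ for $n\ge1$, we get $R\succeq\frac{\pi}{32n_0}I\succeq\lambda I$.

Finally, $\mathbb E\|Hu\|_2^2=\mathrm{tr}(MR)$ for $M=\rho^{-1}\mathrm{diag}(u)^*P\,\mathrm{diag}(u)$. This matrix is positive semidefinite with trace $\|u\|_2^2$. ∎

## III. RIP Analysis

### A. Concentration of Speckle Phases

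We start from a Hanson–Wright inequality for $\theta$.

**Lemma 1.** For every $M\in\mathbb C^{K\times K}$ and $t\ge1$, with probability at least $1-4e^{-t}$,

$$|\theta^*M\theta-\mathbb E\theta^*M\theta|\lesssim\kappa\big(\sqrt t\,\|M\|_F+t\|M\|\big).$$

The proof, in Appendix A, combines Föllmer's coupling [11] with the Gaussian Hölder inequality of [12].

Boundedness of the phase map alone would not suffice. Take independent standard complex Gaussians $g_i$, and put $z_{2i-1}=g_i$ and $z_{2i}=\sqrt{1-\epsilon^2}g_i+\epsilon g_0$. Let $f(w)=\exp(\sqrt{-1}\,\mathrm{Re}\,w/\epsilon)$. As $\epsilon\to0$ we have $\kappa\to2$, yet $\sum_i\overline{f(z_{2i-1})}f(z_{2i})$ fluctuates on the scale $K$ instead of $\sqrt K$.

The next consequence of Lemma 1 replaces the decoupling step of [2], which uses independence.

**Lemma 2.** For every $B\in\mathbb C^{K\times K}$ and $t\ge1$, with probability at least $1-8e^{-t}$,

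$$|\theta^*B\theta-\mathbb E\theta^*B\theta|\lesssim\sqrt t\,\big(\kappa\|B\|_F+\sqrt\kappa\,\|B\theta\|_2\big).$$

*Proof:* Let $\Pi$ project onto the leading $\min(K,\lfloor t\rfloor)$ left singular vectors of $B$. Then $\|(I-\Pi)B\|\le\|B\|_F/\sqrt t$. Lemma 1 bounds the deviation of $\theta^*(I-\Pi)B\theta$ by $C\kappa\sqrt t\|B\|_F$.

A second application, together with $R\preceq\kappa I$, gives $\|\Pi\theta\|_2^2\lesssim\kappa t$. Hence $|\theta^*\Pi B\theta|\lesssim\sqrt{\kappa t}\,\|B\theta\|_2$. The mean of this last form satisfies $|\mathrm{tr}(\Pi BR)|\le\kappa\sqrt t\|B\|_F$. ∎

### B. The RIP Condition

To pass from one vector to all sparse vectors, we need short descriptions of $Wx$ at every accuracy. Put $\epsilon_j=2^{1-j}\mu$.

**Lemma 3.** To each $x$ with $\|x\|_2\le1$ and $\|x\|_1\le\sqrt k$ one can assign vectors $y_j\in\mathbb C^K$ and words $\omega_j$ over a fixed alphabet of $4K+1$ letters, for $j\ge1$, with these properties:

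1. The word $\omega_j$ alone determines $j$ and $y_1,\dots,y_j$.
2. $\|Wx\|_\infty\le\epsilon_0$ and $\|Wx-y_j\|_\infty\le\epsilon_j$.
3. The lengths $n_j$ of the words satisfy $n_j\ge j$ and $\sum_j4^{-j}n_j\lesssim\log(e/\mu)$.

The proof is in Appendix B. It follows the idea of Burstein, Iosevich and Krause [6] that one potential can pay for the corrections at all scales. They treat matrices with flat entries. We use a different potential, built on the hyperbolic cosine as in [15], to cover every basis.

Let $\Lambda_0=\log(2K)\log(e/\mu)$, and define

$$\Lambda_1=\Lambda_0\log\Big(e+\frac1{\alpha\beta\delta}\Big),\qquad \Lambda_2=\Lambda_0\log(2k),\qquad \Lambda_3=k\log\frac{eK}k .$$

**Theorem 1.** Let $\Sigma$ be any correlation matrix, $\kappa=\|\Sigma\|$, and $W$ any unitary matrix. Let $1\le k\le K$, $0<\delta\le\kappa$ and $0<\eta<1$. Suppose that

$$\alpha\beta\ \ge\ C\,\frac{\kappa^2}{\delta^2}\,\|W\|_{k,\infty}^2\Big(\Lambda+\log\frac2\eta\Big),\qquad \Lambda=\min(\Lambda_1,\Lambda_2,\Lambda_3). \tag{5}$$

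Then, with probability at least $1-\eta$, every $k$-sparse $x$ satisfies

$$\big|\,\|Ax\|_2^2-\mathbb E\|Ax\|_2^2\,\big|\le\delta\|x\|_2^2. \tag{6}$$

If (5) holds with $\Lambda_1$ in place of $\Lambda$, the conclusion extends to all $x$ with $\|x\|_1\le\sqrt k\|x\|_2$.

The proof is in Appendix C.

For $\Sigma=I$, (6) is the usual RIP, and the choice $\Lambda_3$ recovers (2). For general $\Sigma$, it is a restricted isometry for the mean energy, which by (4) is an equivalent squared norm when $\gamma<1$.

Fix $\alpha\beta$, $\delta$, $\eta$ and $\kappa$. The choice $\Lambda_1$ shows that (5) holds once $\mu^2$ is below a small multiple of $1/(\log K\log\log K)$. For the DCT, the guarantees compare as follows.

| Result | Phases | Admissible order of $k$ |
|---|---|---|
| [1] | independent | $\sqrt{K/\log K}$ |
| [2], [3] | independent | $K/\log^4K$ |
| Theorem 1 | any $\Sigma$ of bounded norm | $K/(\log K\log\log K)$ |

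For arbitrary resolution ratios, $\mu^2\le k\max|W_{il}|^2$ and $\Lambda_2\le\log(2K)\log(eK/k)\log(2k)$. So (5) saves at least a factor of order $\log k$ over [3].

### C. Robust Recovery

Let $\sigma_s(x)_1$ be the $\ell_1$ distance from $x$ to the $s$-sparse vectors.

**Corollary 1.** Suppose $\gamma<1$ and (5) holds with $k=16s$, $\delta=\lambda/2$ and $\Lambda_1$ in place of $\Lambda$. With probability at least $1-\eta$, the following holds for all $x$ and all $e$ in (1) with $\|e\|_2\le\nu$. Every minimizer $x^\#$ of $\|x'\|_1$ subject to $\|Ax'-y\|_2\le\nu$ satisfies

$$\|x-x^\#\|_2\le\frac{\sigma_s(x)_1}{\sqrt s}+\sqrt{\frac8\lambda}\,\nu.$$

*Proof:* Put $h=x^\#-x$, and let $S$ index the $s$ largest entries of $x$. Minimality gives $\|1_{S^c}h\|_1\le\|1_Sh\|_1+2\sigma_s(x)_1$. Therefore $\|h\|_1\le2\sqrt s\|h\|_2+2\sigma_s(x)_1$.

If $\|h\|_1>4\sqrt s\|h\|_2$, this yields $\|h\|_2\le\sigma_s(x)_1/\sqrt s$. Otherwise (4) and (6) give $\frac\lambda2\|h\|_2^2\le\|Ah\|_2^2\le4\nu^2$. ∎

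This is the constrained program of [1], and it does not use $\Sigma$.

### D. Optimality

**Proposition 2.** For every $\kappa\in\{1,2,4,\dots\}$ there is a sequence of instances with $K\to\infty$, $\|\Sigma\|=\kappa$, $\alpha\beta=1/(128\kappa)$ and $\delta=\kappa/4$ such that

$$\alpha\beta\ge c\,\kappa^2\delta^{-2}\mu^2\Lambda_1,$$

while (6) fails for some $k$-sparse $x$ with probability tending to one. In these instances $\Lambda_1$ has order $\log K\log\log K$.

The proof is in Appendix D. It uses indicators of affine subspaces in the Walsh basis. Subspaces play the same role in the sampling lower bound of [16] and in Green's work on random Cayley graphs [17].

## IV. Conclusion

The RIP guarantee of NCB-InSAR holds for all fully developed Gaussian speckle, including the singular correlations caused by oversampling. Correlation costs a factor $\|\Sigma\|^2$ in the resolution ratio, and the extra factor $k$ in (2) is replaced by logarithms for every basis.

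Some limits remain. Proposition 2 concerns the worst case over bases and correlations, and does not determine the threshold for the DCT. We have not shown that the last logarithm in $\Lambda_1$ is needed as $\alpha\beta\delta\to0$. Like (2), condition (5) gives nothing when $\mu$ is of order one, as for wavelet bases that include the finest scales.

## Appendix A: Proof of Lemma 1

We use two known results.

*Gaussian Hölder inequality* [12, Theorem 1(i)]. Let $\zeta$ be a centered circular Gaussian vector whose covariance $T$ satisfies $T_{ii}>0$ and $T\preceq\mathrm{diag}(p_iT_{ii})$. For measurable $f_i\ge0$,

$$\mathbb E\prod_if_i(\zeta_i)\le\prod_i\big(\mathbb Ef_i(\zeta_i)^{p_i}\big)^{1/p_i}. \tag{7}$$

This applies to $z$ with all $p_i=\kappa$.

*Föllmer's coupling* [11, Theorem 2 and Lemma 10]. Consider a law on $\mathbb C^K$ with finite relative entropy $D$ with respect to the standard complex Gaussian. On some space with filtration $(\mathcal F_s)$ there are a complex Brownian motion $B_s$, normalized by $\mathbb EB_1B_1^*=I$, and an adapted process $u_s$, such that $B_1+\int_0^1u_s\,ds$ has this law and $\mathbb E\int_0^1\|u_s\|_2^2ds=D$.

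By splitting $M$ into Hermitian and skew-Hermitian parts and changing signs, it suffices to bound the upper tail for Hermitian $M$, with failure probability $e^{-t}$.

Let $E$ be any Borel set with $\mathbb P(z\in E)\ge e^{-t}$. Apply the coupling to a standard Gaussian $g$ conditioned on $\Sigma^{1/2}g\in E$, for which $D\le t$. Multiplying by $\Sigma^{1/2}$ gives

$$z=\Sigma^{1/2}B_1,\qquad z'=z+\int_0^1b_s\,ds,$$

where $z'$ has the law of $z$ conditioned on $E$, and

$$\sum_ie_i^2\le\kappa t,\qquad e_i^2:=\mathbb E\int_0^1|b_{s,i}|^2ds. \tag{8}$$

The density of $z'$ relative to $z$ is at most $e^t$. Jensen's inequality therefore gives, for bounded $F$,

$$\max\{\mathbb EF(z),\,\mathbb EF(z')\}\le t+\log\mathbb Ee^{F(z)}. \tag{9}$$

Let $\theta'$ be the phase vector of $z'$ and $\Delta=\theta'-\theta$. We bound the mean of

$$\theta'^*M\theta'-\theta^*M\theta=2\,\mathrm{Re}\,\Delta^*M\theta+\Delta^*M\Delta. \tag{10}$$

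**Step 1: one pixel.** For $0\le\epsilon\le1$ let $\phi_\epsilon(w)=w/\max(|w|,\epsilon)$. The triangle inequality gives

$$|\phi_\epsilon(w')-\phi_\epsilon(w)|\le\frac{2|w'-w|}{\max(|w|,\epsilon)}. \tag{11}$$

Put $G_s=\mathbb E[\,|z_i|^{-3/2}\mid\mathcal F_s]$. Given $\mathcal F_s$, the variable $z_i$ is a translate of a circular Gaussian of variance $1-s$. Since $|w|^{-3/2}$ is locally integrable in the plane, $G_s\lesssim(1-s)^{-3/4}$ and $\mathbb EG_s\lesssim1$. Hence $\|G_s\|_{L^4}\lesssim(1-s)^{-9/16}$.

As $b_s$ is adapted, Hölder's inequality gives

$$\|b_{s,i}/z_i\|_{L^{3/2}}=\big(\mathbb E|b_{s,i}|^{3/2}G_s\big)^{2/3}\lesssim(1-s)^{-3/8}\|b_{s,i}\|_{L^2}.$$

For $\epsilon>0$ we have $\max(|w|,\epsilon)^{-2}\le\epsilon^{-1/2}|w|^{-3/2}$. The pointwise bound on $G_s$ then gives

$$\big\|b_{s,i}/\max(|z_i|,\epsilon)\big\|_{L^2}\lesssim\epsilon^{-1/4}(1-s)^{-3/8}\|b_{s,i}\|_{L^2}.$$

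The function $(1-s)^{-3/8}$ is square integrable. By (11) and the Minkowski and Cauchy–Schwarz inequalities,

$$\|\Delta_i\|_{L^{3/2}}\lesssim e_i,\qquad \|\phi_\epsilon(z_i')-\phi_\epsilon(z_i)\|_{L^2}\lesssim\epsilon^{-1/4}e_i. \tag{12}$$

**Step 2: the linear term.** By (7), $\mathbb E\exp(\mathrm{Re}\,a^*\theta)\le\exp(\kappa\|a\|_2^2/2)$ for every $a$. Thus $\|(M\theta)_i\|_{L^3}\lesssim\sqrt\kappa\|M_i\|_2$, where $M_i$ is the $i$-th row. With (8) and (12),

$$\mathbb E|\Delta^*M\theta|\lesssim\sqrt\kappa\sum_ie_i\|M_i\|_2\le\kappa\sqrt t\,\|M\|_F. \tag{13}$$

**Step 3: pixels of small amplitude.** For $0<\epsilon\le1$ let $r=\phi_0-\phi_\epsilon$, applied entrywise. This function is odd, bounded by one, and supported on $|w|<\epsilon$. Also $\mathbb P(|z_i|<\epsilon)\le\epsilon^2$. We claim that every orthogonal projection $\Pi$ of rank $n$ satisfies

$$\mathbb E\|\Pi r(z)\|_2^2+\mathbb E\|\Pi r(z')\|_2^2\lesssim\kappa(t+\epsilon^2n). \tag{14}$$

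Let $S=\{i:\Pi_{ii}>1/\kappa\}$, so $|S|\le\kappa n$. By (7),

$$\log\mathbb E\exp\big(\|1_Sr(z)\|_2^2/\kappa\big)\le\frac{|S|}\kappa\log(1+2\epsilon^2)\le2\epsilon^2n. \tag{15}$$

Let $S'=\{i:0<\Pi_{ii}\le1/\kappa\}$; coordinates with $\Pi_{ii}=0$ are annihilated by $\Pi$. We linearize the square as in [18], using an independent circular Gaussian $\zeta$ with covariance $\Pi$. With $\psi(a)=\log(1+\epsilon^2(\cosh a-1))$, inequality (7) for $z$ gives

$$\mathbb E\exp\frac{\|\Pi1_{S'}r(z)\|_2^2}{4\kappa}=\mathbb E\exp\frac{\mathrm{Re}\,\zeta^*1_{S'}r(z)}{\sqrt\kappa}\le\mathbb E\prod_{i\in S'}\exp\frac{\psi(\sqrt\kappa|\zeta_i|)}\kappa .$$

Since $\Pi\preceq I$, we may apply (7) to $(\zeta_i)_{i\in S'}$ with $p_i=1/\Pi_{ii}$. This bounds the right side by

$$\prod_{i\in S'}(\mathbb Ee^{X_i})^{\Pi_{ii}},\qquad X_i=\frac{\psi(\sqrt{\kappa\Pi_{ii}}\,|g|)}{\kappa\Pi_{ii}},$$

where $g$ is a standard complex Gaussian scalar.

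Because $\kappa\Pi_{ii}\le1$, we have $0\le X_i\le\min(|g|^2/2,\ \epsilon^2\cosh|g|)$. The variable $|g|^2$ is exponential with mean one, so $\mathbb Ee^{X_i}\le1+\mathbb EX_ie^{X_i}\le1+C\epsilon^2$. The product is therefore at most $\exp(C\epsilon^2n)$. This bound, (15) and (9) prove (14).

**Step 4: the quadratic term.** Suppose $\Pi$ has rank at most $2^jt$, where $j\ge0$. Use (8), (12) and (14) with $\epsilon=2^{-j/2}$ to get

$$\mathbb E\|\Pi\Delta\|_2^2\lesssim\kappa t\epsilon^{-1/2}+\kappa(t+\epsilon^22^jt)\lesssim\kappa t\,2^{j/4}.$$

Order the eigenvalues of $M$ by decreasing modulus. Group their indices into $[1,t]$ and the intervals $(2^{j-1}t,2^jt]$, $j\ge1$. In the $j$-th interval the moduli are at most $\|M\|_F/\sqrt{2^{j-1}t}$. Applying the last estimate to each spectral projection gives

$$\mathbb E|\Delta^*M\Delta|\lesssim\kappa t\|M\|+\kappa\sqrt t\,\|M\|_F\sum_{j\ge1}2^{-j/4}.$$

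Together with (13), this bounds the mean of (10) by $Y=C\kappa(\sqrt t\|M\|_F+t\|M\|)$. If the event $\{\theta^*M\theta-\mathbb E\theta^*M\theta>Y\}$ had probability at least $e^{-t}$, choosing it as $E$ would make that mean exceed $Y$. ∎

## Appendix B: Proof of Lemma 3

Split each row of $W$ into its $k$ largest entries and the rest. The first part has Euclidean norm at most $\mu$. The second has Euclidean norm at most one and entries of modulus at most $\mu/\sqrt k$. In particular $\|Wx\|_\infty\le2\mu$.

Let $\xi\in\mathbb R^{2K}$ list the real and imaginary parts of $x$, so $\|\xi\|_2\le1$ and $\|\xi\|_1\le\sqrt{2k}$. Put $p=(\xi,\xi/\sqrt k)$. Each of the $4K$ numbers $\pm\mathrm{Re}(Wx)_i/\mu$ and $\pm\mathrm{Im}(Wx)_i/\mu$ equals $\langle g,p\rangle$ for a direction $g=(a,b)$ that does not depend on $x$ and satisfies

$$\|a\|_2\le1,\qquad\|b\|_\infty\le1,\qquad\|b\|_2^2\le k/\mu^2.$$

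These directions come in opposite pairs. Together with a stop symbol, they form the alphabet.

For $s,s'\in\mathbb R^{2K}$ define

$$G(s')=\frac{\mu^2}k\sum_l(\cosh s'_l-1),\qquad \Phi(s,s')=\tfrac12\|s\|_2^2+2\log(1+G(s')),$$

and let $\Psi=\Phi-\langle p,\cdot\rangle$. The bounds on $b$ give $\partial_b^2G\le1+G$. Hence $\partial_g^2\Psi\le3$ everywhere, for each direction $g$.

To bound $\Psi$ from below, put $T=\log((1+G(s'))/\mu^2)\ge0$. For real $r$,

$$(|r|-T)_+^2\le2\big(\cosh((|r|-T)_+)-1\big)\le2e^{-T}(\cosh r-1).$$

Thus $\|(|s'|-T)_+\|_2^2\le2k$, and

$$\langle\xi,s'\rangle\le T\|\xi\|_1+\|(|s'|-T)_+\|_2\le\sqrt{2k}\,(T+1).$$

It follows that $\Psi\ge-\frac12+2\log(1+G)-2(T+1)\ge-4\log(e/\mu)$.

Start at $(s,s')=0$, where $\Psi=0$, and run rounds $j=1,2,\dots$ without resetting the state. In round $j$, while some direction has $\langle\nabla\Psi,g\rangle<-2^{-j}$, record the first such $g$ and add $2^{-j}g/3$ to the state. When none remains, record the stop symbol. Let $\omega_j$ be the whole record at this moment.

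Each step of round $j$ lowers $\Psi$ by at least $4^{-j}/6$. So every round ends, and the numbers $m_j$ of steps satisfy $\sum_j4^{-j}m_j\le24\log(e/\mu)$. Since $n_j=\sum_{l\le j}(m_l+1)$, property 3 follows.

At the end of round $j$, every direction satisfies $|\langle\nabla\Phi,g\rangle-\langle p,g\rangle|\le2^{-j}$. Take the appropriate numbers $\mu\langle\nabla\Phi,g\rangle$ as the real and imaginary parts of $y_j$. This gives property 2. The record determines all states so far, and $\Phi$ does not depend on $x$, which gives property 1. ∎

## Appendix C: Proof of Theorem 1

Write $Z(d,w)=d^*(H^*H-\mathbb EH^*H)w$ and $Z(w)=Z(w,w)$. Then

$$Z(w')-Z(w)=\mathrm{Re}\,Z(w'-w,\,w'+w). \tag{16}$$

We must bound $|Z(u)|$ for $u=Wx$ with $\|x\|_2=1$. Throughout, $t=\log(16/\eta)$.

**Step 1: links and chains.** For a set $S$ of pixels put

$$q_w(S)=\rho^{-1}\sum_{i\in S}\sum_l|P_{il}|^2|w_l|^2.$$

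By (3), $q_w$ is a measure of total mass $\|w\|_2^2$. Apply Lemma 2 to $B=\rho^{-1}\mathrm{diag}(d)^*P\,\mathrm{diag}(w)$. For fixed $d,w$ and $t'\ge1$, with probability at least $1-8e^{-t'}$,

$$|Z(d,w)|\le C\sqrt{t'/\rho}\;\|d\|_\infty\big(\kappa\,q_w(S)^{1/2}+\sqrt\kappa\,\|1_SHw\|_2\big) \tag{17}$$

for all $S\supseteq\mathrm{supp}(d)$. We then call the pair $(d,w)$ *$t'$-good*.

Consider a chain $0=w_0,w_1,\dots,w_n$ in which each pair $(w_j-w_{j-1},w_j+w_{j-1})$ is $t'_j$-good. Put

$$a=\sum_j\sqrt{t'_j/\rho}\,\|w_j-w_{j-1}\|_\infty,\qquad r=\max_j\|w_j\|_2,\qquad h=\max_j\|Hw_j\|_2.$$

By (16) and (17), $\max_j|Z(w_j)|\lesssim a(\kappa r+\sqrt\kappa h)$. By (4), $h^2\le\kappa r^2+\max_j|Z(w_j)|$. Solving these inequalities gives

$$h\lesssim\sqrt\kappa\,(r+a),\qquad\max_j|Z(w_j)|\lesssim\kappa a(r+a). \tag{18}$$

**Step 2: counting words.** Give a word $\omega_j$ of length $n_j$ the level $t_j=t+n_j\log(16K+4)$. Suppose each word determines at most $n_j$ pairs. The probability that some pair is not good at the level of its word is at most

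$$8e^{-t}\sum_{n\ge1}n(4K+1)^n(16K+4)^{-n}\le\eta/2. \tag{19}$$

Put $a_j=\epsilon_j\sqrt{t_j/\rho}$ and $\Gamma_J=\mu\sqrt{(J\Lambda_0+t)/\rho}$. Lemma 3 gives $\sum_j\epsilon_j^2(t_j-t)\lesssim\mu^2\Lambda_0$. By Cauchy–Schwarz and the geometric decay of $\epsilon_j$, every integer $J\ge1$ satisfies

$$\sum_{j\le J}a_j\lesssim\Gamma_J,\qquad J\sum_{j>J}a_j^2\lesssim\Gamma_J^2. \tag{20}$$

**Step 3: the bounds $\Lambda_3$ and $\Lambda_2$.** Let $\mathcal N$ be a union of $1/4$-nets of the unit spheres on all supports of size $k$, with $\log|\mathcal N|\lesssim\Lambda_3$. Since $Z$ is Hermitian, the supremum of $|Z(Wx)|$ over $k$-sparse unit vectors is at most twice its maximum over $\mathcal N$. Put $t_*=t+\log|\mathcal N|$. If one pair is assigned to each net point, all these pairs are $t_*$-good with probability at least $1-\eta/2$.

For $\Lambda_3$, use the chain $0,u$. It has $r=1$ and $a\le\mu\sqrt{t_*/\rho}$.

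For $\Lambda_2$, let $n=\lceil\log_2(2k)\rceil$. Obtain $w_j$ from $y_j$ by setting the entries of modulus below $2\epsilon_j$ to zero. Then $|w_j|\le2|u|$ and $\|w_j-u\|_\infty\le3\epsilon_j$. Use the chain $0,w_1,\dots,w_n,u$. Its first $n$ links are determined by words, and its last link is determined by the net point. As $\epsilon_n\le\mu/k$, (20) gives $a\lesssim\Gamma_n$. Also $r\le2$.

In both cases (5) makes $a$ at most a sufficiently small multiple of $\delta/\kappa$, so (18) proves (6).

**Step 4: limiting the updates of each pixel.** It remains to treat $\Lambda_1$, for all unit $x$ with $\|x\|_1\le\sqrt k$. Take

$$J=\Big\lceil\log_2\Big(2+\frac{12}{\rho\delta}\Big)\Big\rceil,\qquad\Gamma=\Gamma_J.$$

By (5), $\Gamma\le c\delta/\kappa\le1$, with $c$ as small as we wish.

As in [5], we sort pixels by the first scale at which they are detected:

$$\tau(i)=\min\{j\ge1:\ |y_j(i)|\ge2\epsilon_j\}.$$

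This is finite exactly when $u_i\ne0$, and then $\epsilon_{\tau(i)}\le|u_i|\le6\epsilon_{\tau(i)}$. For $j\ge0$ define

$$v_j(i)=\begin{cases}0,&j<\tau(i),\\ y_{\min(j,\,\tau(i)+J)}(i),&j\ge\tau(i).\end{cases}$$

The word $\omega_j$ determines $v_0,\dots,v_j$, and the sequence is eventually equal to some $v$. The increment $d_j=v_j-v_{j-1}$ satisfies $\|d_j\|_\infty\le7\epsilon_j$ and is supported on

$$S_j=\{i:\ \tau(i)\le j\le\tau(i)+J\}.$$

Each pixel lies in at most $J+1$ of these sets. The definitions also give

$$|v_j|\le2|u|,\quad|u-v|\le2^{-J}|u|,\quad|v-v_j|\le7\min(|u|,\epsilon_j),\quad\sum_j\epsilon_j^2|S_j|\le\tfrac43. \tag{21}$$

By (19), with probability at least $1-\eta$, all pairs $(d_j,\ v_j+v_{j-1}-2v_s)$ with $0\le s<j$ are $t_j$-good, simultaneously for all $x$. We work on this event. Applied to $v_0,\dots,v_J$, estimates (18) and (20) give

$$|Z(v_J)|\lesssim\kappa\Gamma. \tag{22}$$

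**Step 5: nearby scales.** For $j>J$ put $h_j=\max_{j\le l\le j+J}\|H(v_l-v_{j-1})\|_2$. The vectors $v_l-v_{j-1}$, $j-1\le l\le j+J$, form a chain of good links supported on $U_j=\{i:|\tau(i)-j|\le J\}$. By (18),

$$h_j\lesssim\sqrt\kappa\Big(\|1_{U_j}u\|_2+\sum_{l=j}^{j+J}a_l\Big).$$

Each pixel lies in at most $2J+1$ sets $U_j$. Squaring, summing and using (20), we find

$$\sum_{j>J}h_j^2\lesssim\kappa\Big(J+J^2\sum_{l>J}a_l^2\Big)\lesssim\kappa J. \tag{23}$$

**Step 6: distant scales.** Put $f_j=\|1_{S_j}H(v-v_{j+J})\|_2$. Hölder's inequality, (3) and $|\theta_i|=1$ give

$$f_j^2\lesssim\rho^{-1}|S_j|^{1/2}\|v-v_{j+J}\|_4^2.$$

For every $b\ge0$, summing two geometric series shows that $\sum_j\epsilon_j^{-2}\min(b,\epsilon_{j+J})^4\lesssim4^{-J}b^2$. Hence, by Cauchy–Schwarz and (21),

$$\sum_jf_j^2\lesssim\frac1\rho\Big(\sum_j\epsilon_j^2|S_j|\Big)^{1/2}\Big(\sum_j\epsilon_j^{-2}\|v-v_{j+J}\|_4^4\Big)^{1/2}\lesssim\frac{2^{-J}}\rho\le\kappa. \tag{24}$$

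**Step 7: summation.** The identity

$$v_j+v_{j-1}=2v-2(v-v_{j+J})-2(v_{j+J}-v_{j-1})+d_j$$

shows that $\|1_{S_j}H(v_j+v_{j-1})\|_2\le2\|1_{S_j}Hv\|_2+2f_j+3h_j$. The bounded overlap of the $S_j$, with (23) and (24), gives

$$\sum_{j>J}\|1_{S_j}H(v_j+v_{j-1})\|_2^2\lesssim J\big(\kappa+\|Hv\|_2^2\big).$$

It also gives $\sum_jq_{v_j+v_{j-1}}(S_j)\le16\sum_jq_u(S_j)\lesssim J$.

Now sum (17) over the pairs $(d_j,v_j+v_{j-1})$ with $j>J$. By (16), Cauchy–Schwarz, (20) and (22),

$$|Z(v)|\lesssim\Gamma\big(\kappa+\sqrt\kappa\,\|Hv\|_2\big).$$

Since $\|Hv\|_2^2\le4\kappa+|Z(v)|$ and $\Gamma\le1$, we obtain $|Z(v)|\le C\kappa\Gamma\le\delta/2$.

Finally, both $H^*H$ and its mean lie between $0$ and $I/\rho$. By (16) and (21), $|Z(u)-Z(v)|\le3\cdot2^{-J}/\rho\le\delta/4$. Thus $|Z(u)|\le\delta$. ∎

## Appendix D: Proof of Proposition 2

Take $K=N=4^n$ and $L=1$, with $n$ large. Let $\beta=1$ and $\alpha=1/(128\kappa)$, and keep the frequencies in $[-\alpha K/2,\alpha K/2)$. Let $W$ be the Walsh basis, so $\mu^2=k/K$. Divide the pixels $0,\dots,K-1$ into consecutive runs of length $\kappa$. Let $z$ be constant on each run and independent between runs. Then $\|\Sigma\|=\kappa$.

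A *cell* consists of the $2\kappa$ pixels starting at a multiple of $2^n$. Index the cells by their leading $n$ binary digits, viewed as elements $b\in\mathbb F_2^n$. Cell $b$ carries two independent uniform phases $\vartheta_b,\vartheta_b'$. Call it *dark* if $|\vartheta_b+\vartheta_b'|\le1$. Cells are dark independently, with probability $1/3$.

Choose $d=2^r$ with $\frac18n\log_2n<d\le\frac14n\log_2n$. Let $X$ count the $r$-dimensional affine subspaces of $\mathbb F_2^n$ whose cells are all dark. For a fixed $r$-dimensional affine subspace $U$ and a uniformly random one $U'$,

$$\frac{\mathbb EX^2}{(\mathbb EX)^2}=\mathbb E\,3^{|U\cap U'|}\le1+\sum_{l=0}^r3^{2^l}\big(d^22^{-n}\big)^{l+1}.$$

Indeed, $U$ contains at most $d^{l+1}$ affinely independent $(l+1)$-tuples, and each lies in $U'$ with probability at most $(d2^{-n})^{l+1}$. For large $n$ we have $2^l/(l+1)\le d/(r+1)\le n/4$. The sum is therefore at most $\sum_{l\ge0}(d^22^{-n/2})^{l+1}\to0$. By Chebyshev's inequality, $\mathbb P(X>0)\to1$.

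For any $r$-dimensional affine subspace $U$, the union of its cells is an affine subspace of $\mathbb F_2^{2n}$ with $2\kappa d$ elements. Its indicator $u$, normalized in $\ell_2$, has $k=K/(2\kappa d)$ nonzero Walsh coefficients.

Within one cell, $|P_{il}/\alpha-1|\le2\pi\alpha\kappa$. Between different cells, the Dirichlet kernel bound gives $|P_{il}|\le1/(2(2^n-2\kappa))$. Hence, for large $n$ and every realization of the phases,

$$\Big|\,\|Hu\|_2^2-\frac\kappa{2d}\sum_{b\in U}|\vartheta_b+\vartheta_b'|^2\Big|\le\frac{\pi\kappa}{32}+\frac{\kappa d}{\alpha(2^n-2\kappa)}\le\frac\kappa{10}.$$

Every fixed $U$ thus has $\mathbb E\|Hu\|_2^2\ge0.9\kappa$, whereas $\|Hu\|_2^2\le0.6\kappa$ when all its cells are dark. So (6) fails with $\delta=\kappa/4$ whenever $X>0$.

Finally, $\alpha\beta/\mu^2=d/64$, $\kappa^2/\delta^2=16$ and $\alpha\beta\delta=1/512$. For large $n\ge\kappa$, both $d$ and $\Lambda_1$ are within absolute constant factors of $n\log n$. This proves the stated inequality. ∎

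## References

[1] H. Yang, C. Chen, S. Chen, F. Xi, and Z. Liu, "Non-common band SAR interferometry via compressive sensing," arXiv:2003.00692, 2020.

[2] F. Krahmer, S. Mendelson, and H. Rauhut, "Suprema of chaos processes and the restricted isometry property," *Comm. Pure Appl. Math.*, vol. 67, 2014.

[3] P. Zhang, L. Gan, S. Sun, and C. Ling, "Modulated unit-norm tight frames for compressed sensing," arXiv:1411.7630.

[4] M. Huang, Y. Pang, and Z. Xu, "Improved bounds for the RIP of subsampled circulant matrices," arXiv:1808.07333.

[5] I. Haviv and O. Regev, "The restricted isometry property of subsampled Fourier matrices," arXiv:1507.01768.

[6] W. Burstein, A. Iosevich, and B. Krause, "Fourier ratio and restricted isometry via entropic descent," arXiv:2609.22568.

[7] A. Harms, W. U. Bajwa, and R. Calderbank, "A constrained random demodulator for sub-Nyquist sampling," arXiv:1204.0839.

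[8] A. Banerjee, Q. Gu, V. Sivakumar, and Z. S. Wu, "Random quadratic forms with dependence: Applications to restricted isometry and beyond," arXiv:1910.04930.

[9] R. Adamczak, "A note on the Hanson–Wright inequality for random vectors with dependencies," arXiv:1409.8457.

[10] G. Zou and R. Vershynin, "On the subgaussianity of quantized linear maps: An AI-assisted note," arXiv:2605.27563.

[11] J. Lehec, "Representation formula for the entropy and functional inequalities," *Ann. Inst. H. Poincaré Probab. Statist.*, vol. 49, 2013; arXiv:1006.3028.

[12] W.-K. Chen, N. Dafnis, and G. Paouris, "Improved Hölder and reverse Hölder inequalities for Gaussian random vectors," *Adv. Math.*, vol. 280, 2015; arXiv:1306.2410.

[13] R. E. Edwards and G. I. Gaudry, *Littlewood–Paley and Multiplier Theory*. Springer, 1977.

[14] U. Haagerup, "A new upper bound for the complex Grothendieck constant," *Israel J. Math.*, vol. 60, 1987.

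[15] U. Ghai, E. Hazan, and Y. Singer, "Exponentiated gradient meets gradient descent," in *Proc. Algorithmic Learning Theory*, 2020.

[16] J. Błasiok, P. Lopatto, K. Luh, J. Marcinek, and S. Rao, "An improved lower bound for sparse reconstruction from subsampled Walsh matrices," *Discrete Analysis*, 2023.

[17] B. Green, "Counting sets with small sumset, and the clique number of random Cayley graphs," *Combinatorica*, vol. 25, 2005.

[18] D. Hsu, S. M. Kakade, and T. Zhang, "A tail inequality for quadratic forms of subgaussian random vectors," *Electron. Commun. Probab.*, vol. 17, 2012.
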